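\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trans}{^{\top}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Singular Values of a Matrix with Independent Entries\\ and the Complexity of Spectral $\Theta$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Rademacher complexity of a spectral regularizer in matrix completion is the expected dual norm of a sparse and inhomogeneous random matrix. We determine the whole singular spectrum of any random matrix with independent symmetric entries, up to universal constants in the value and in the index, with no moment or homogeneity assumption. This gives the expectation of every orthogonally invariant norm up to a universal factor. The theorem extends the result of Lata{\l}a, van Handel and Youssef on Schatten norms of Gaussian matrices, and its operator norm case proves the Lata{\l}a--\'Swi\k{a}tkowski conjecture on weighted sign matrices. Finally, we show that for every sampling distribution and sample size, the Rademacher complexity of every spectral $\Theta$-norm, including the $k$-support and cluster norms, is determined by row and column lengths alone.
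\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a $d\times m$ random matrix whose entries are independent and symmetrically distributed, and let $r=\min\{d,m\}$. We ask how large its singular values $\sigma_1(X)\ge\dots\ge\sigma_r(X)$ are, and hence how large its orthogonally invariant norms are. Our motivating examples are the norms
\begin{equation}\label{eq:dual}
\|X\|_{*,\Theta}=\|\sigma(X)\|_{*,\Theta},\qquad
\|u\|_{*,\Theta}=\sqrt{\sup_{\theta\in\Theta}\sum_{i=1}^r\theta_iu_i^2},
\end{equation}
where $\Theta$ is a bounded, convex, permutation invariant subset of the positive orthant of $\R^r$. They are dual to the spectral $\Theta$-norms of McDonald, Pontil and Stamos \cite{MPS}. That family contains the trace norm, the spectral version of the $k$-support norm \cite{AFS} and the cluster norm \cite{JBV}. The Rademacher complexity of these penalties, which is an expectation of \eqref{eq:dual}, was left as a problem in \cite{MPS}. Upper bounds for matrix completion are known for particular norms; see \cite{FSSS} for weighted trace norms and \cite{GBG} for recovery with the spectral $k$-support norm.

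A two-sided answer for the whole family requires constants which depend neither on the norm nor on the distribution. Noncommutative Khintchine inequalities \cite{LPP,LMS} cover many norms, but their constants diverge as one approaches the operator norm. Seginer \cite{Seginer} determined the operator norm for identically distributed entries. The closest work to ours is that of Lata{\l}a, van Handel and Youssef \cite{LHY}, which builds on \cite{BvH}. They determined the Schatten $p$-norms, $2\le p\le\infty$, for Gaussian entries with arbitrary variances, and for certain heavier tailed entries. Weighted random signs behave differently. Lata{\l}a and \'Swi\k{a}tkowski \cite{LS} conjectured a formula for their operator norm, and Lata{\l}a \cite{Latala} proved it up to a factor $\log\log\log d$, and with no loss for weights in $\{0,1\}$. Meller \cite{Meller} treats more general entries, again up to iterated logarithms. For diagonal matrices all symmetric norms are understood \cite{GLSW,MS}.

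In this paper we treat all singular values and all symmetric distributions together. We show that a singular value can be large for only two reasons. Either some rows or columns are long, or one of several fixed bilinear forms $x\trans Xy$ with disjoint supports takes a large value. The results are as follows.
\begin{itemize}
\item We determine the expected number of singular values above every level, and from it each singular value and every orthogonally invariant norm (Theorem \ref{thm:main}). The conjecture of \cite{LS} is a special case (Corollary \ref{cor:signs}).
\item We prove that rows and columns suffice when the entries are infinitely divisible (Theorem \ref{thm:id}). For Gaussian entries we obtain an explicit formula for the whole spectrum (Corollary \ref{cor:gauss}).
\item We determine the Rademacher complexity of every spectral $\Theta$-norm in matrix completion, under every sampling distribution (Theorem \ref{thm:rad}).
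\end{itemize}

Section \ref{sec:prop} states the main theorem and proves the lower bound. Section \ref{sec:moments} contains the main new ingredient, a moment estimate, and Section \ref{sec:count} derives the upper bound from it. Section \ref{sec:norms} passes from counts to norms, Section \ref{sec:reg} treats spectral regularization, and Section \ref{sec:conc} concludes. The appendix contains three auxiliary lemmas and one deferred proof.

\section{Properties of the Spectrum}\label{sec:prop}

In this section we define the two quantities which govern the spectrum and state the main result. The notation $\lesssim$ and $\asymp$ hides universal constants only. For nonincreasing functions $f,f':(0,\infty)\to[0,\infty)$, we write $f\approx f'$ if, for a universal constant $C$,
\[
f(C\lambda)\le Cf'(\lambda)\quad\text{and}\quad f'(C\lambda)\le Cf(\lambda)\qquad\text{for all }\lambda>0 .
\]

A \emph{line} of a matrix is a row or a column, and its \emph{length} is its Euclidean norm. To \emph{delete} a line is to set it to zero. We regard the $d+m$ lines as the vertices of a complete bipartite graph, and the entries as its edges $e=uv$. A \emph{matching} is a set of entries no two of which share a line. For a matrix $A$, let
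\begin{align*}
N_A(\lambda)&=\#\{i:\sigma_i(A)>\lambda\},\\
\tau_A(\lambda)&=\min\{|I|:\text{after deleting the lines in $I$, all lines have length at most }\lambda\}.
\end{align*}
Call pairs of unit vectors $(x_l,y_l)\in\R^d\times\R^m$ \emph{disjoint} if the $x_l$ have disjoint supports and the $y_l$ have disjoint supports. For a random matrix $X$, put
\[
\mu_X(\lambda)=\sup\sum_l\P\big(|x_l\trans Xy_l|>\lambda\big),\qquad
\nu_X(\lambda)=\E\,\tau_X(\lambda)+\mu_X(\lambda),
\]
where the supremum is over deterministic families of disjoint pairs.

A nonincreasing function $f\ge0$ determines a nonincreasing vector $s[f]\in[0,\infty]^r$ by
\begin{equation}\label{eq:profile}
s_k[f]=\int_0^\infty\min\{1,(f(\lambda)-k+1)_+\}\,d\lambda,
\quad\text{so that}\quad
\sum_{i=1}^ks_i[f]=\int_0^\infty\min\{k,f(\lambda)\}\,d\lambda .
\end{equation}
For example, $s[N_A]=\sigma(A)$. By von Neumann's theorem, the orthogonally invariant norms are the functions $g(\sigma(\cdot))$, where $g$ is a symmetric gauge function.

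\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following hold for every random matrix $X$ with independent symmetric entries.
\begin{enumerate}
\item[(i)] $\E N_X\approx\nu_X$.
\item[(ii)] Let $q(t)=\inf\{\lambda>0:\nu_X(\lambda)\le t\}$. For each $k\le r$, with probability at least $1-\frac1{10k}$,
\[
C^{-1}q(Ck)\le\sigma_k(X)\le C\,q(k/C).
\]
\item[(iii)] For every symmetric gauge function $g$ on $\R^r$,
\[
\E\,g(\sigma(X))\asymp g(s[\nu_X]),
\]
where the right hand side is infinite if $s_1[\nu_X]=\infty$.
\end{enumerate}
In (ii) and (iii), $\nu_X$ may be replaced by any $f\approx\nu_X$, with a change of the constants.
\end{theorem}

Both terms of $\nu_X$ are needed. For a $d\times d$ matrix of random signs we have $\mu_X(\lambda)\le2de^{-\lambda^2/2}$, whereas $\sigma_1\ge\sqrt d$. In Seginer's example \cite{Seginer}, a block diagonal matrix with $2^{h^2}$ sign blocks of size $h\times h$, all lines have length $\sqrt h$, whereas $\sigma_1=h$ with probability at least $1/2$.

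For norms, the symmetry assumption costs nothing. If the entries are independent and integrable and $X'$ is an independent copy of $X$, then $\E\|X\|\asymp\|\E X\|+\E\|X-X'\|$ by Jensen's inequality and the triangle inequality, and part (iii) applies to $X-X'$.

We use two facts repeatedly. The first is Weyl's inequality \cite{Bhatia},
\begin{equation}\label{eq:weyl}
N_{A+B}(\alpha+\beta)\le N_A(\alpha)+N_B(\beta)\qquad(\alpha,\beta\ge0),
\end{equation}
where $N_A(0)$ is the rank of $A$. For the second, write $X_e=\varepsilon_e|X_e|$, where the $\varepsilon_e$ are independent uniform signs, independent of $|X|=(|X_e|)_e$. A \emph{mask} is a set $F$ of entries which is a function of $|X|$, and $X_F$ is obtained by setting the entries outside $F$ to zero. Since $X_F$ is the average of $X$ and $X_F-X_{F^c}$, which have the same law,
\begin{equation}\label{eq:mask}
\E N_{X_F}(\lambda)\le2\,\E N_X(\lambda),\qquad
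\P(|x\trans X_Fy|>\lambda)\le2\,\P(|x\trans Xy|>\lambda).
\end{equation}

\subsection{The Lower Bound}

\begin{proposition}\label{prop:lower}
For every $\lambda>0$, $\ \nu_X(\lambda)\le66\,\E N_X(\lambda/2)$.
\end{proposition}

\begin{proof}
By scaling, let $\lambda=1$. Given disjoint pairs $(x_l,y_l)$, let $F$ be the union of the blocks $\operatorname{supp}x_l\times\operatorname{supp}y_l$. These blocks share no line, so $N_{X_F}(1)\ge\#\{l:|x_l\trans Xy_l|>1\}$. By \eqref{eq:mask}, $\mu_X(1)\le2\,\E N_X(1)$.

To bound $\tau_X(1)$, we make the following choices as functions of $|X|$. Let $M$ be a maximal matching among the entries with $|X_e|>1$. Let $I$ and $F$ be given by Lemma \ref{lem:greedy} for $h=1$ and the weights $w_e=X_e^2\,1\{|X_e|\le1\}$. The lines of $M$ cover all entries with $|X_e|>1$, so
\[
\tau_X(1)\le2|M|+|I| .
\]
Since $|M|=N_{X_M}(1)$, we have $\E|M|\le2\,\E N_X(1)$.

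Suppose that $I$ contains $j\ge|I|/2$ rows; otherwise we argue with columns. Let $B$ be the restriction of $X$ to the entries of $F$ in these rows. These $j$ rows of $B$ have squared length in $(1,2]$, and all columns of $B$ have squared length at most $2$. Hence $\tr BB\trans\ge j$, and averaging over the signs gives
\[
\E_\varepsilon\tr(BB\trans)^2=\sum_u\Big(\sum_vB_{uv}^2\Big)^2+\sum_{u\ne u'}\sum_vB_{uv}^2B_{u'v}^2\le8j .
\]
The rank of $B$ is at most $j$, so the singular values not exceeding $1/2$ contribute at most $j/4$ to $\tr BB\trans$. By Cauchy--Schwarz, $(3j/4)^2\le8j\,\E_\varepsilon N_B(1/2)$, and so $|I|\le30\,\E_\varepsilon N_B(1/2)$. By \eqref{eq:mask}, $\E|I|\le60\,\E N_X(1/2)$. Adding the bounds gives the constant $2+4+60$.
\end{proof}

\section{Computation of the Moments}\label{sec:moments}

In this section we bound the moments of a matrix with short lines by the exponential moments of fixed bilinear forms. The moment method usually groups closed walks by their shape, as in \cite{BvH,LHY}. We group them by the number $n_v$ of visits to each vertex. The walks with given visit counts sum to at most an exponential moment of one bilinear form, whose coefficients are $\sqrt{n_un_v}$. It remains to sum over the visit counts, and for this we use a tree bound of the kind familiar from cluster expansions \cite{KP}.

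A vector is \emph{$p$-sparse} if it has at most $p$ nonzero coordinates. Given weights $w$ on the entries, we put $w_{uv}=0$ when $u$ and $v$ are both rows or both columns.

\begin{theorem}\label{thm:moments}
Let $Y$ have independent symmetric entries, and suppose that the variances $w_e=\E Y_e^2$ sum to at most $2$ along every line. Let $U$ be a set of lines and $p\ge1$ an integer such that
\begin{equation}\label{eq:local}
\E\exp(p\,x\trans Yy)\le2e^{2p}
\end{equation}
for all $p$-sparse unit vectors $x,y$ supported in $U$. Let $z$ be a random matrix such that $0\le z_e\le|Y_e|$, all lines of $z$ have length at most $1$, and $z_{uv}=0$ unless $u,v\in U$. Let $Z_e=\varepsilon_ez_e$, where the $\varepsilon_e$ are independent uniform signs, independent of $(z,|Y|)$. Then
\[
\E\tr(ZZ\trans)^p\le|U|\,e^{10p}.
\]
\end{theorem}

Note that the entries of $z$ need not be independent.

\begin{proof}
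Fix a row $o\in U$. We show that $\E[(ZZ\trans)^p]_{oo}\le e^{10p}$.

\emph{Step 1: counting walks.} The entry $[(ZZ\trans)^p]_{oo}$ is a sum over the closed walks of length $2p$ from $o$. For such a walk, let $\ell_e$ be the number of traversals of the edge $e$, and let $n_v=\frac12\sum_{e\ni v}\ell_e$ be the number of visits to $v$. The $n_v$ sum to $p$ over the rows and to $p$ over the columns. Averaging over the signs leaves only the walks for which every $\ell_e$ is even, each with weight $\prod_ez_e^{\ell_e}$.

Fix $\ell$, and form the multigraph with $\ell_e$ distinguishable copies of each edge $e$. Each walk with multiplicities $\ell$ gives $\prod_e\ell_e!$ Euler tours from $o$. A tour is determined by its first edge, together with the pairing of consecutive edges at each vertex, where the last edge is paired with the first. There are therefore at most $2p\prod_{v:n_v>0}(2n_v-1)!!$ tours. By the arithmetic-geometric mean inequality, $(2n-1)!!\le n^n$. Hence the number of walks with multiplicities $\ell$ is at most
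\begin{equation}\label{eq:walks}
2p\prod_{e=uv}\frac{(n_un_v)^{\ell_e/2}}{\ell_e!}.
\end{equation}

\emph{Step 2: summing over multiplicities.} Fix the visit counts $n$, let $S\subseteq U$ be their support, and put $t_{uv}=z_{uv}\sqrt{n_un_v}$. The edges of a walk with these counts contain a spanning tree $T$ of $S$. We use \eqref{eq:walks} and sum over all even $\ell$ which are positive on $T$, dropping every other constraint. This gives
\begin{equation}\label{eq:cosh}
\E_\varepsilon[(ZZ\trans)^p]_{oo}\le2p\sum_n\sum_T\ \prod_{e\in T}(\cosh t_e-1)\prod_{e\notin T}\cosh t_e .
\end{equation}
Root $T$ at $o$, and let $\mathrm{ch}(u)$ be the set of children of $u$. As the lines of $z$ have length at most $1$, two applications of Cauchy--Schwarz give
\[
\sum_{e\in T}t_e\le\sum_{u\in S}\sqrt{n_u}\Big(\sum_{v\in\mathrm{ch}(u)}n_v\Big)^{1/2}\le\sum_{u\in S}n_u=2p .
\]
Since $\cosh t-1\le t^2e^t/2$ for $t\ge0$, and $z_e\le|Y_e|$, the summand in \eqref{eq:cosh} is at most
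\[
e^{2p}\prod_{uv\in T}\frac{Y_{uv}^2n_un_v}2\prod_{uv\notin T}\cosh\big(Y_{uv}\sqrt{n_un_v}\big).
\]
These factors are independent. Put $x_u=\sqrt{n_u/p}$ on the rows and $y_v=\sqrt{n_v/p}$ on the columns. Then $x$ and $y$ are $p$-sparse unit vectors supported in $U$. Using $\cosh\ge1$, symmetry and \eqref{eq:local},
\[
\prod_{uv\notin T}\E\cosh\big(Y_{uv}\sqrt{n_un_v}\big)\le\E\exp(p\,x\trans Yy)\le2e^{2p}.
\]
Inserting the factor $1=e^{4p}\prod_{v\in S}e^{-2n_v}$, we obtain
\begin{equation}\label{eq:trees}
\E[(ZZ\trans)^p]_{oo}\le4p\,e^{8p}\sum_{T,n}\ \prod_{v\in T}e^{-2n_v}\prod_{uv\in T}\frac{w_{uv}n_un_v}2 .
\end{equation}
We now let this sum range over all trees $T$ containing $o$ and all labelings $n$ of their vertices by positive integers.

\emph{Step 3: summing over trees.} Let $G_h(u,a)$ be the sum of the products in \eqref{eq:trees} over the labeled trees of height at most $h$ with root $u$ and root label $a$, omitting the factor $e^{-2a}$ of the root. We claim that $G_h(u,a)\le e^a$. We have $G_0=1$. A tree is determined by the set of children of its root and by their subtrees. Dropping the requirement that these subtrees be disjoint, we find by induction that
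\[
G_{h+1}(u,a)\le\prod_v\Big(1+\frac{a\,w_{uv}}2\sum_{b\ge1}b\,e^{-2b}G_h(v,b)\Big)
\le\exp\Big(a\sum_{b\ge1}b\,e^{-b}\Big)\le e^a,
\]
because $\sum_vw_{uv}\le2$ and $\sum_bbe^{-b}=e/(e-1)^2<1$. The sum in \eqref{eq:trees} is thus at most $\sum_{a\ge1}e^{-a}<1$. Finally, $4p\le e^{2p}$.
\end{proof}

\section{Counting the Singular Values}\label{sec:count}

In this section we prove the upper bound in Theorem \ref{thm:main}(i). We first show that the variance condition of Theorem \ref{thm:moments} holds after deleting a small deterministic set of lines.

\begin{lemma}\label{lem:variance}
Let $w_e=\E[X_e^2\,1\{|X_e|\le1\}]$. There is a deterministic set $I_0$ of at most $96\,\E\tau_X(1)$ lines after whose deletion $w$ sums to at most $2$ along every line.
\end{lemma}

\begin{proof}
Let $I_0$ and $F$ be given by Lemma \ref{lem:greedy} with $h=2$. For a line $v$, put
\[
Q_v=\sum_{e\in F,\ e\ni v}X_e^2\,1\{|X_e|\le1\}.
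\]
The terms are independent and lie in $[0,1]$, and $\E Q_v\le3$. Hence $\E Q_v^2\le(\E Q_v)^2+\E Q_v\le4\,\E Q_v$. Every entry of $F$ lies on a line of $I_0$, so $\sum_v\E Q_v\le6|I_0|$.

Let $J$ be a set of lines attaining $\tau_X(1)$. The entries which avoid $J$ contribute at most $1$ to each $Q_u$. Therefore $\sum_{u\in I_0}Q_u\le|I_0|+2\sum_{v\in J}Q_v$. Taking expectations and applying Cauchy--Schwarz,
\[
2|I_0|\le|I_0|+2\Big(\E|J|\sum_v\E Q_v^2\Big)^{1/2}\le|I_0|+2\sqrt{24\,|I_0|\,\E\tau_X(1)}. \qedhere
\]
\end{proof}

It remains to remove the factor $|U|$ from Theorem \ref{thm:moments}. We divide the lines into levels of doubly exponential size, an idea taken from \cite{LHY}. The moment bound handles the entries between neighboring levels, and a Frobenius norm estimate handles the rest.

\begin{proposition}\label{prop:upper}
For every $\lambda>0$, $\ \E N_X(e^{55}\lambda)\le504\,\nu_X(\lambda)$.
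\end{proposition}

\begin{proof}
Let $\lambda=1$, and fix any real number $\kappa>\nu_X(1)$, possibly smaller than $1$. Take $I_0$ from Lemma \ref{lem:variance}. Let $Y$ be obtained from $X$ by deleting $I_0$ and setting to zero the entries with $|X_e|>1$. Its entries are independent and symmetric, and their variances, which we now denote by $w_e$, sum to at most $2$ along every line.

\emph{Step 1: exceptional lines.} For each integer $p\ge1$, take a maximal family of disjoint pairs of $p$-sparse unit vectors satisfying $\P(|x\trans Xy|>1)>e^{-2p}/8$. As $\mu_X(1)\le\kappa$, it has at most $8\kappa e^{2p}$ members. The union $B_p$ of their supports therefore satisfies
\[
|B_p|\le16p\,\kappa e^{2p}\le\kappa e^{5p}.
\]
If $x,y$ are $p$-sparse unit vectors whose supports avoid $B_p$, then $\P(|x\trans Yy|>1)\le e^{-2p}/4$, by maximality and \eqref{eq:mask}. The summands of $x\trans Yy$ are bounded by $1$, so Lemma \ref{lem:hj} shows that \eqref{eq:local} holds for these $x,y$.

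\emph{Step 2: levels.} Let $p_j=4^j$ and $M_j=e^{6p_j}$ for $j\ge0$. We choose deterministic sets of lines $V_0\subseteq V_1\subseteq\cdots$ with $|V_j|=\min\{d+m,\lfloor\kappa M_j\rfloor\}$ such that
\begin{equation}\label{eq:levels}
B_{p_j}\subseteq V_j,\qquad\text{and}\qquad\sum_{u\in V_j}w_{uv}\le M_j^{-2}\quad\text{for all }v\notin V_{j+1}.
\end{equation}
This is possible by induction, starting from $|B_1|\le\kappa M_0$. At most $2|V_j|M_j^2$ lines $v$ violate the inequality in \eqref{eq:levels}. So the number of lines which must belong to $V_{j+1}$ is at most
\[
\kappa\big(M_j+2M_j^3+e^{5p_{j+1}}\big)\le\kappa e^{24p_j}=\kappa M_{j+1},
\]
and we add arbitrary lines to reach the required size. The sets $V_j$ eventually contain all lines. We say that the lines in $L_j=V_{j+1}\setminus V_j$ have level $j$.

Let $J$ be a set attaining $\tau_X(1)$, chosen as a function of $|X|$. Let $Z$ be obtained from $X$ by deleting $I_0\cup J\cup V_0$. All lines of $Z$ have length at most $1$, and $Z_e=\varepsilon_ez_e$, where $z$ is a function of $|X|$ and $0\le z_e\le|Y_e|$. Moreover
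\begin{equation}\label{eq:rank}
\E\operatorname{rank}(X-Z)\le(97+e^6)\kappa .
\end{equation}
Split the entries of $Z$ as $Z=\sum_{j\ge0}Z_j+A+A'$. Here $Z_j$ contains the entries whose two lines have levels $j$ and $j$, or $j$ and $j+1$. The matrix $A$ contains the entries whose column level exceeds their row level by at least $2$, and $A'$ those whose row level exceeds their column level by at least $2$.

\emph{Step 3: neighboring levels.} The matrix $Z_j$ is supported on the lines in $U_j=V_{j+2}\setminus V_j$. This set avoids $B_{p_j}$ and has at most $\kappa e^{96p_j}$ elements. Theorem \ref{thm:moments} gives
\[
\E N_{Z_j}(e^{54})\le e^{-108p_j}\,\E\tr(Z_jZ_j\trans)^{p_j}\le\kappa e^{-2p_j}.
\]
The sets $U_j$ with $j$ even are disjoint, so the counting functions of the corresponding blocks add. The same holds for $j$ odd. By \eqref{eq:weyl},
\begin{equation}\label{eq:near}
\E N_{\sum_jZ_j}(2e^{54})\le\kappa\sum_je^{-2p_j}\le\kappa .
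\end{equation}

\emph{Step 4: distant levels.} Let $H$ be the off-diagonal part of $AA\trans$. The diagonal entries of $AA\trans$ are at most $1$, so $N_A(\sqrt2)\le N_H(1)\le\|H\|_F^2$. Averaging over the signs, and then using $z\le|Y|$ and independence,
\[
\E\|H\|_F^2=\sum_{u\ne u'}\sum_v\E\big[A_{uv}^2A_{u'v}^2\big]\le\sum w_{uv}w_{u'v}.
\]
The last sum is over the triples $(u,u',v)$ for which both $uv$ and $u'v$ are positions assigned to $A$. At the cost of a factor $2$, we may assume that $u\in L_j$ and $u'\in L_l$ with $l\ge j$. Then $u'\in V_{l+1}$ and $v\notin V_{l+2}$, so by \eqref{eq:levels} the sum of $w_{u'v}$ over $u'\in L_l$ is at most $M_{l+1}^{-2}$. Consequently
\begin{equation}\label{eq:far}
\E N_A(\sqrt2)\le2\sum_{j\ge0}\ \sum_{u\in L_j}\sum_vw_{uv}\sum_{l\ge j}M_{l+1}^{-2}\le8\kappa\sum_{j\ge0}M_{j+1}^{-1}\le\kappa .
\end{equation}
The same bound holds for $A'$, by transposition.

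Combining \eqref{eq:rank}, \eqref{eq:near} and \eqref{eq:far} by means of \eqref{eq:weyl}, we get
\[
\E N_X(2e^{54}+2\sqrt2)\le(100+e^6)\kappa\le504\,\kappa .
\]
Since $2e^{54}+2\sqrt2\le e^{55}$, the claim follows by letting $\kappa$ decrease to $\nu_X(1)$.
\end{proof}

Propositions \ref{prop:lower} and \ref{prop:upper} prove Theorem \ref{thm:main}(i).

\section{Orthogonally Invariant Norms}\label{sec:norms}

In this section we complete the proof of Theorem \ref{thm:main} and then specialize it. Recall Ky Fan's dominance principle \cite{Bhatia}: if $u,v$ are nonnegative and nonincreasing, and each partial sum of $u$ is at most the corresponding partial sum of $v$, then $g(u)\le g(v)$ for every symmetric gauge function $g$. With \eqref{eq:profile}, it gives
\begin{equation}\label{eq:compare}
g(s[f+f'])\le g(s[f])+g(s[f']),\qquad
f\approx f'\ \Longrightarrow\ g(s[f])\asymp g(s[f']).
\end{equation}
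If $X$ has independent rows, Lemma \ref{lem:conc} provides for each $\lambda>0$ a random variable $\Phi_\lambda$ such that
\begin{equation}\label{eq:phi}
N_X(e\lambda)\le\Phi_\lambda\le N_X(\lambda),\qquad\operatorname{Var}\Phi_\lambda\le16\,\E\Phi_\lambda .
\end{equation}
This lets us recover all norms from the mean counting function. For diagonal matrices, results of this form appear in \cite{GLSW,MS}.

\begin{proposition}\label{prop:norms}
If $X$ has independent rows, then $\E\,g(\sigma(X))\asymp g(s[\E N_X])$ for every symmetric gauge function $g$.
\end{proposition}

\begin{proof}
Write $f=\E N_X$, $s=s[f]$ and $\sigma=\sigma(X)$. By \eqref{eq:phi} and the Paley--Zygmund inequality,
\[
\P\big(N_X(\lambda)>f(e\lambda)/2\big)\ge\frac{\E\Phi_\lambda}{4(\E\Phi_\lambda+16)}\ge\frac{\min\{1,f(e\lambda)\}}{68}.
\]
As $N_X$ is integer valued, $\E\min\{k,N_X(\lambda)\}\ge\min\{k,f(e\lambda)\}/136$ for every $k\ge1$. Integrating over $\lambda$ gives $\sum_{i\le k}\E\sigma_i\ge\sum_{i\le k}s_i/(136e)$. The lower bound follows from Jensen's inequality and dominance.

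For the upper bound, assume $s_1<\infty$. First, $\E\sigma_1\le\int\min\{1,f\}=s_1$. Next let $k\in\{1,2,4,\dots\}$ with $2k\le r$. If $\lambda>s_k$, then $f(\lambda)\le k$, and Chebyshev's inequality gives
\[
\P(\sigma_{2k}>e\lambda)\le\P(\Phi_\lambda\ge2k)\le16f(\lambda)/k^2 .
\]
Integrating, we see that $\eta_k=(\sigma_{2k}-es_k)_+$ satisfies $\E\eta_k\le16e\,\bar s_k/k$, where $\bar s_k=(s_1+\dots+s_k)/k$. For $2k\le i<4k$ we have $\sigma_i\le es_{\lceil i/4\rceil}+\eta_k$. Let $\mathbf 1_j$ be the vector of $j$ ones followed by zeros. Then
\[
\E g(\sigma)\le s_1g(\mathbf 1_1)+e\,g\big((s_{\lceil i/4\rceil})_{i\le r}\big)+\sum_k\frac{16e}k\,\bar s_k\,g(\mathbf 1_{2k}).
\]
By dominance, $s_1g(\mathbf 1_1)\le g(s)$, $\ g((s_{\lceil i/4\rceil})_i)\le4g(s)$ and $\bar s_kg(\mathbf 1_{2k})\le2g(s)$. As $k$ runs over powers of two, $\E g(\sigma)\le(1+68e)\,g(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
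Part (iii) follows from part (i), Proposition \ref{prop:norms} and \eqref{eq:compare}. For part (ii), \eqref{eq:phi} and Chebyshev's inequality give the implications
\begin{align*}
\E N_X(\lambda)\le k/2000&\ \Longrightarrow\ \P(\sigma_k>e\lambda)\le\P(\Phi_\lambda\ge k)\le64\,\E\Phi_\lambda/k^2\le1/(20k),\\
\E N_X(e\lambda)\ge2000k&\ \Longrightarrow\ \P(\sigma_k\le\lambda)\le\P(\Phi_\lambda<k)\le64/\E\Phi_\lambda\le1/(20k).
\end{align*}
By part (i), for a large enough universal $C$, the first hypothesis holds whenever $e\lambda>Cq(k/C)$, and the second whenever $\lambda<q(Ck)/C$. We conclude by letting $\lambda$ tend to these thresholds. Only the relation $\E N_X\approx\nu_X$ was used, which proves the last assertion of the theorem.
\end{proof}

\subsection{Weighted Sign Matrices}

The following formula was conjectured by Lata{\l}a and \'Swi\k{a}tkowski \cite{LS}, who proved the lower bound. We write $\operatorname{Log}k=\max\{1,\log k\}$.

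\begin{corollary}\label{cor:signs}
Let $X=(\alpha_{ij}\varepsilon_{ij})_{i,j\le d}$ with deterministic weights $\alpha_{ij}$, and let $\lambda_*$ be the largest length of a line of $X$. Then
\[
\E\,\sigma_1(X)\asymp\lambda_*+\max_{1\le k\le d}\ \min_{\substack{I\subseteq\{1,\dots,d\}\\|I|\le k}}\ \sup_{\|x\|_2,\|y\|_2\le1}\Big\|\sum_{i,j\notin I}\alpha_{ij}\varepsilon_{ij}x_iy_j\Big\|_{L^{\operatorname{Log}k}} .
\]
\end{corollary}

\begin{proof}
We prove the upper bound. Let $\lambda_0>0$ be the right hand side, and let $\lambda=t\lambda_0$ with $t\ge e^2$. Then $\tau_X(\lambda)=0$. Given disjoint pairs, order the probabilities $\pi_l=\P(|x_l\trans Xy_l|>\lambda)$ decreasingly. Each form has variance at most $\lambda_*^2$, so $\pi_l\le t^{-2}$. For each $k$, at most $2k$ pairs have a support which meets the minimizing set $I$. Markov's inequality for the other pairs gives $\pi_{2k+1}\le t^{-\operatorname{Log}k}$. Hence
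\[
\nu_X(t\lambda_0)\le2t^{-2}+2\sum_{k\ge1}t^{-\max\{2,\log k\}}\le2t^{-2}\Big(1+e^4\sum_{k\ge1}k^{-2}\Big).
\]
By Theorem \ref{thm:main}(iii), $\E\sigma_1(X)\asymp\int_0^\infty\min\{1,\nu_X(\lambda)\}\,d\lambda\lesssim\lambda_0$.
\end{proof}

\subsection{Infinitely Divisible Entries}

For a class of laws which includes the Gaussian, stable and compound Poisson distributions, the term $\mu_X$ can be dropped.

\begin{theorem}\label{thm:id}
If the entries of $X$ are independent, symmetric and infinitely divisible, then $\nu_X\approx\E\tau_X$, and hence $\E N_X\approx\E\tau_X$.
\end{theorem}

\begin{proof}
By scaling it suffices to prove $\mu_X(4)\le34\,\E\tau_X(1)$. Fix unit vectors $x,y$, and let $\delta$ be the probability that the block $F=\operatorname{supp}x\times\operatorname{supp}y$ contains an entry with $|X_e|>1$. We claim that
\begin{equation}\label{eq:id}
\P(|x\trans Xy|>4)\le34\,\delta .
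\end{equation}
For disjoint pairs, each block containing such an entry forces the deletion of one of its own lines. The corresponding numbers $\delta$ therefore sum to at most $\E\tau_X(1)$, and \eqref{eq:id} implies the theorem.

We may assume $\delta<1/8$. The argument uses $\delta$ only as an upper bound, so we may also assume $\delta>0$. Realize the $X_e$ as independent symmetric L\'evy processes at time $1$. Write $X_e=X_e'+X_e''$, where $X_e''$ is the sum of the jumps of absolute value greater than $1$. The two parts are independent and symmetric.

The probability that some entry of $F$ has such a jump is at most $2\delta$. Indeed, reversing the first such jump of the first such entry preserves the law, and $|X_e|>1$ for at least one of its two signs.

By symmetry, $\P(|X'_e|>1)\le2\delta$ for $e\in F$. Define $t>0$ by $e^{-2t}=8\delta$. Lemma \ref{lem:hj} gives $\E\exp(tX_e')\le2e^{2t}$. By the L\'evy--Khintchine formula, with Gaussian variance $\beta_e^2$ and L\'evy measure $\Pi_e$,
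\[
\Lambda_e(t):=\log\E\exp(tX_e')=\tfrac12\beta_e^2t^2+\int_{|\xi|\le1}(\cosh t\xi-1)\,\Pi_e(d\xi).
\]
This is a power series in $t^2$ with nonnegative coefficients and no constant term. Hence $\Lambda_e(\alpha t)\le\alpha^2\Lambda_e(t)$ for $|\alpha|\le1$. Since $\sum_{uv\in F}x_u^2y_v^2=1$, we get $\E\exp(t\,x\trans X'y)\le2e^{2t}$. Thus $\P(|x\trans X'y|>4)\le4e^{-2t}=32\delta$, and \eqref{eq:id} follows.
\end{proof}

For Gaussian entries the answer can be read from the variances. The proof is in the appendix.

\begin{corollary}\label{cor:gauss}
Let the $X_e$ be independent centered Gaussian variables with standard deviations $\beta_e$, and let $B=(\beta_e)$. Then
\[
\E N_X(\lambda)\approx\tau_B(\lambda)+\max_{M\text{ a matching}}\ \sum_{e\in M}\exp(-\lambda^2/\beta_e^2),
\]
where terms with $\beta_e=0$ are zero.
\end{corollary}

\section{Spectral Regularization}\label{sec:reg}

We now return to the norms \eqref{eq:dual}, for which the deletion of lines disappears from the answer. Let $\rho(X)\in\R^r$ list the $r$ largest lengths of lines of $X$ in nonincreasing order.

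\begin{theorem}\label{thm:theta}
For every $\Theta$ as in \eqref{eq:dual} and every $X$ with independent symmetric entries,
\[
\E\|X\|_{*,\Theta}\asymp\E\|\rho(X)\|_{*,\Theta}+\|s[\mu_X]\|_{*,\Theta}.
\]
If the entries are infinitely divisible, then $\E\|X\|_{*,\Theta}\asymp\E\|\rho(X)\|_{*,\Theta}$.
\end{theorem}

\begin{proof}
Let $g=\|\cdot\|_{*,\Theta}$, which is a symmetric gauge function. The squared row and column lengths are the diagonal entries of $XX\trans$ and $X\trans X$. Schur's majorization theorem \cite{Bhatia} therefore gives $\sum_{i\le k}\rho_i^2\le2\sum_{i\le k}\sigma_i^2$ for all $k$. For a nonnegative nonincreasing vector, the supremum in \eqref{eq:dual} may be restricted to nonincreasing $\theta$. Summation by parts then yields $g(\rho(X))\le\sqrt2\,g(\sigma(X))$. Also $g(s[\mu_X])\le g(s[\nu_X])\lesssim\E g(\sigma(X))$. This proves the lower bounds.

Let $D$ and $D'$ be the diagonal matrices of the row lengths and of the column lengths. Each has independent rows. Deleting all lines longer than $\lambda$ shows that $\tau_X\le N_D+N_{D'}$. Extend $g$ to $\R^d$ and $\R^m$ by applying it to the $r$ largest absolute values. By \eqref{eq:compare} and Proposition \ref{prop:norms}, applied to $D$ and $D'$,
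\[
g(s[\E\tau_X])\le g(s[\E N_D])+g(s[\E N_{D'}])\lesssim\E\,g(\rho(X)).
\]
The upper bounds now follow from Theorem \ref{thm:main}(iii), \eqref{eq:compare} and Theorem \ref{thm:id}.
\end{proof}

The Schatten $p$-norms with $2\le p\le\infty$ have the form \eqref{eq:dual}. For these norms and Gaussian entries, the last assertion is the rectangular form of the main theorem of \cite{LHY}.

\subsection{Matrix Completion}

Let the positions $(i_1,j_1),\dots,(i_n,j_n)$ be drawn independently from an arbitrary distribution on the entries, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Let $\|\cdot\|_\Theta$ be the spectral $\Theta$-norm, that is, the dual of \eqref{eq:dual}. The Rademacher complexity of its unit ball is
\[
\mathcal R_n(\Theta)=\E\sup_{\|W\|_\Theta\le1}\frac1n\sum_{t=1}^n\varepsilon_tW_{i_tj_t}=\frac1n\,\E\|X_n\|_{*,\Theta},
\qquad X_n=\sum_{t=1}^n\varepsilon_tE_{i_tj_t},
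\]
where the $E_{ij}$ are the matrix units.

\begin{theorem}\label{thm:rad}
For every $\Theta$, every sampling distribution and every $n\ge1$,
\[
\mathcal R_n(\Theta)\asymp\frac1n\,\E\|\rho(X_n)\|_{*,\Theta}.
\]
\end{theorem}

\begin{proof}
For any matrix norm, the function $\psi(n)=\E\|X_n\|$ is nondecreasing and subadditive. Let $P$ be an independent Poisson variable with mean $n$. Then $\psi(P)\le(1+P/n)\psi(n)$ and $\P(P\ge n)\ge1/2$, so
\[
\psi(n)/2\le\E\psi(P)\le2\psi(n).
\]
This applies to $\|\cdot\|_{*,\Theta}$. It also applies to $\|\rho(\cdot)\|_{*,\Theta}$, which is a norm because it is a maximum of seminorms, one for each choice of $r$ lines. It therefore suffices to compare the two expectations for $X_P$. Its entries are independent symmetric compound Poisson variables, so Theorem \ref{thm:theta} applies.
\end{proof}

If no entry is drawn twice, $\rho_i(X_n)^2$ is the number of observations in the $i$th most observed line. For an $L$-Lipschitz loss, symmetrization and contraction \cite{BM,LT} bound the expected excess risk of empirical risk minimization over $\{\|W\|_\Theta\le R\}$ by $2LR\,\mathcal R_n(\Theta)$. Theorem \ref{thm:rad} evaluates this bound up to a universal factor.

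\subsection{The $k$-Support and Cluster Norms}

It was shown in \cite{MPS} that the cluster norm is the spectral $\Theta$-norm of the box $\Theta=\{\theta\in[a,b]^r:\sum_i\theta_i\le(b-a)k+ra\}$, where $k\le r$ is a positive integer. The spectral $k$-support norm is the limiting case $a=0$, $b=1$.

\begin{corollary}\label{cor:box}
For these sets $\Theta$, every sampling distribution and every $n\ge1$,
\[
\mathcal R_n(\Theta)\asymp\sqrt{\frac an}+\frac{\sqrt{b-a}}n\ \E\Big(\sum_{i=1}^k\rho_i(X_n)^2\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
Here $\|X\|_{*,\Theta}^2=a\|X\|_F^2+(b-a)\sum_{i\le k}\sigma_i(X)^2$. Given the positions, $\E_\varepsilon\|X_n\|_F^2=n$, so $\E\|X_n\|_F\asymp\sqrt n$ by the Khintchine--Kahane inequality \cite{LT}. For the second term, apply Theorem \ref{thm:rad} to the set $\{\theta\in(0,1]^r:\sum_i\theta_i\le k\}$.
\end{proof}

The corollary measures what is gained over the trace norm, which is the case $k=1$ of the spectral $k$-support norm. The matrices of rank at most $k$ and unit Frobenius norm lie in the unit $k$-support ball, and the smallest trace norm ball containing them has radius $\sqrt k$. The ratio of the complexities of these two balls is of order
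\[
\frac{\E\rho_1(X_n)}{\E\big(\frac1k\sum_{i\le k}\rho_i(X_n)^2\big)^{1/2}} .
\]
It is bounded when the $k$ longest lines have comparable lengths, and it is of order $\sqrt k$ when one line carries a fixed fraction of the sampling distribution. The elastic net norm is within a factor $\sqrt2$ of the $k$-support norm \cite{AFS}, so it shares this gain.

\section{Conclusion}\label{sec:conc}

We showed that the singular values of a matrix with independent symmetric entries are determined, up to universal constants, by its long lines and by the tails of disjoint bilinear forms. This gave all orthogonally invariant norms of such matrices, and in particular the Rademacher complexity of every spectral $\Theta$-norm in matrix completion.

Our constants are large, and we have not tried to optimize them. It would be useful to know whether $\mu_X$ can be approximated efficiently for general entries. Another question is whether the theorem has an analogue for independent columns with dependent coordinates, which is the setting of multitask learning.

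\appendix
\section{Appendix}

We prove here the three lemmas used above, followed by Corollary \ref{cor:gauss}. The first lemma is a greedy construction. The \emph{$F$-weight} of a line is the total weight of its entries in $F$.

\begin{lemma}\label{lem:greedy}
Let $w_e\in[0,1]$ be weights on the entries, and let $h>0$. There are a set $I$ of lines and a set $F$ of entries of positive weight, each lying on a line of $I$, such that:
\begin{enumerate}
\item[(a)] after deleting $I$, every line has total weight at most $h$;
\item[(b)] every line has $F$-weight at most $h+1$, and every line of $I$ has $F$-weight greater than $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_0$ be a maximal set of entries of positive weight such that all lines have $F_0$-weight at most $h+1$. Let $I$ be the set of lines of $F_0$-weight greater than $h$. By maximality, every entry of positive weight which avoids $I$ belongs to $F_0$. This gives (a). For (b), let $F$ consist of the entries of $F_0$ which lie on a line of $I$.
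\end{proof}

The next lemma is a standard iteration, going back to Hoffmann-J{\o}rgensen \cite{HJ}.

\begin{lemma}\label{lem:hj}
Let $S$ be a finite sum of independent symmetric variables bounded by $1$, or the value at time $1$ of a symmetric L\'evy process with jumps bounded by $1$. If $t>0$ and $\P(|S|>1)\le e^{-2t}/4$, then $\E e^{t|S|}\le2e^{2t}$.
\end{lemma}

\begin{proof}
Let $\delta=\P(|S|>1)$. Divide the path of partial sums into stages, ending a stage as soon as the path has moved by more than $1$ from its value at the start of that stage. Each stage moves the path by at most $2$. So if $|S|>2j$, then $j$ stages are completed before the end.

Given the past, a stage is completed before the end with probability at most $2\delta$, by L\'evy's maximal inequality \cite{LT}. For a finite sum, we apply that inequality after reordering the summands so that the remaining ones come first. For a L\'evy process, we use the strong Markov property. Hence $\P(|S|>2j)\le(2\delta)^j$, and
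\[
\E e^{t|S|}\le\sum_{j\ge0}e^{2t(j+1)}(2\delta)^j\le2e^{2t}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X$ have independent rows and let $\lambda>0$. Put $\varphi(\sigma)=\min\{1,\log_+(\sigma/\lambda)\}$ and $\Phi_\lambda=\sum_i\varphi(\sigma_i(X))^2$. Then \eqref{eq:phi} holds.
\end{lemma}

\begin{proof}
The bounds $N_X(e\lambda)\le\Phi_\lambda\le N_X(\lambda)$ are immediate. Let $\sigma_i$ be the singular values of $X$, and let $a_i$ be corresponding orthonormal left singular vectors. Fix a row $u$, and let $X'$ be $X$ with this row deleted. Denote its singular values by $\sigma_i'$ and its value of $\Phi_\lambda$ by $\Phi^{(u)}$. By interlacing, $\sigma_{i+1}\le\sigma_i'\le\sigma_i$, where $\sigma_{r+1}=0$.

For $0<t<1$, let $\varphi_t=(\varphi-t)_+$, so that $\varphi^2=2\int_0^1\varphi_t\,dt$. Put
\[
\Delta_t=\sum_i\big(\varphi_t(\sigma_i)-\varphi_t(\sigma_i')\big),\qquad
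j=\#\{i:\varphi(\sigma_i)>t\},\qquad W_t=\sum_{i\le j}a_i(u)^2 .
\]
Interlacing gives $0\le\Delta_t\le1$. We claim that $\Delta_t\le2W_t$, and for this we may assume $j\ge1$ and $W_t\le1/2$.

Let $Q$ be the matrix of the first $j$ right singular vectors of $X$. The Gram matrix of $X'Q$ is $D(I-\alpha\alpha\trans)D$, where $D=\operatorname{diag}(\sigma_1,\dots,\sigma_j)$ and $\alpha=(a_i(u))_{i\le j}$. The singular values of $X'Q$ are at most those of $X'$, so taking determinants gives
\[
\prod_{i\le j}(\sigma_i')^2\ge(1-W_t)\prod_{i\le j}\sigma_i^2 .
\]
The function $\varphi_t$ is $1$-Lipschitz in $\log\sigma$, and the terms of $\Delta_t$ with $i>j$ vanish. Hence
\[
\Delta_t\le\sum_{i\le j}\log\frac{\sigma_i}{\sigma_i'}\le\frac12\log\frac1{1-W_t}\le W_t ,
\]
which proves the claim. Integrating over $t$,
\[
0\le\Phi_\lambda-\Phi^{(u)}\le4\sum_ia_i(u)^2\varphi(\sigma_i).
\]
Since $\sum_ia_i(u)^2\le1$, Cauchy--Schwarz gives $(\Phi_\lambda-\Phi^{(u)})^2\le16\sum_ia_i(u)^2\varphi(\sigma_i)^2$. The right hand side sums over $u$ to $16\,\Phi_\lambda$. As $\Phi^{(u)}$ does not depend on row $u$, the Efron--Stein inequality \cite{BLM} yields
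\[
\operatorname{Var}\Phi_\lambda\le\sum_u\E(\Phi_\lambda-\Phi^{(u)})^2\le16\,\E\Phi_\lambda . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Let $\gamma(\lambda)$ denote the maximum over matchings. By Theorem \ref{thm:id} and scaling, it suffices to show that
\[
\E\tau_X(3)\le\tau_B(1)+4\gamma(1)\qquad\text{and}\qquad\tau_B(4)+\gamma(1)\lesssim\E\tau_X(1).
\]

For the first inequality, delete $\tau_B(1)$ lines so that all lines of $B$ have length at most $1$. By Gaussian concentration \cite{BLM}, a remaining line of $X$ whose largest standard deviation is $\beta$ has length greater than $3$ with probability at most $\exp(-2/\beta^2)$. So the expected number of such lines is at most $2\sum_e\exp(-2/\beta_e^2)$, where the sum is over the remaining entries.

Build a matching $M$ of these entries greedily, in decreasing order of $\beta_e$. Each remaining entry $e$ shares a line with some $e'\in M$ such that $\beta_{e'}\ge\beta_e$, and then
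\[
\exp(-2/\beta_e^2)\le\beta_e^2\exp(-1/\beta_{e'}^2).
\]
The $\beta_e^2$ on the two lines of $e'$ sum to at most $2$. Hence $\sum_e\exp(-2/\beta_e^2)\le2\gamma(1)$, as required.

For the second inequality, let $\zeta$ be a standard Gaussian variable. Every matching $M$ satisfies $\sum_{e\in M}\P(|X_e|>1)\le\E\tau_X(1)$. Since $\P(|\zeta|>t)\gtrsim\exp(-t^2)$, we get $\gamma(1)\lesssim\E\tau_X(1)$. A maximal matching among the entries with $\beta_e>1$ has at most $3\gamma(1)$ elements. Delete its lines, together with the set $I_0$ of Lemma \ref{lem:variance}. Each remaining entry has $\beta_e\le1$, so
\[
\E[X_e^2\,1\{|X_e|\le1\}]\ge\beta_e^2\,\E[\zeta^2\,1\{|\zeta|\le1\}]\ge\beta_e^2/6 .
\]
The remaining lines of $B$ thus have squared length at most $12$. Therefore $\tau_B(4)\le6\gamma(1)+96\,\E\tau_X(1)$.
\end{proof}

\end{document}
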